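# Saddle Points of Continuous Time Programs with Vanishing Supply and the Ackermann Hierarchy

Claude

*Autonomous unpublished manuscript*

We consider concave continuous time programs with $n$ activities, $m$ constraints, a nonnegative kernel, and a time-independent consumption function vanishing at zero. We ask how small the supply may be if every solution is to have a Kuhn–Tucker multiplier in $L^p$, $1\le p<\infty$. The answer is governed by the Schreier family of order $\min(m,n)-1$. Our condition is necessary and sufficient when $m=1$, $m\ge n$, or $p\ge(n-m+2)/2$. In the remaining cases it is necessary, and it becomes sufficient when its summability exponent is lowered by any amount.

## 1. INTRODUCTION

Singh and Farr [14] gave saddle-point criteria, free of differentiability assumptions, for the following nonlinear form of the bottleneck problem studied by Tyndall [15].

**MAXIMIZATION PROBLEM (MP).** Maximize
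$$l(z)=\int_0^T\phi(t,z(t))\,dt$$
subject to
$$f(z(t))\le c(t)+\int_0^t g(s,t,z(s))\,ds,\qquad z(t)\ge0\qquad\text{a.e. on }[0,T].$$

Here $z$ is bounded and measurable with $n$ components, and $f,c,g$ have $m$ components. We let $\phi$ depend on $t$, as in [15]; in [14] it does not. The feature of [14] that matters here is that the supply $c$ varies with time while the consumption function $f$ stays fixed.

Theorem 9 of [14] asserts that Karlin's constraint qualification yields a bounded multiplier. Some further hypothesis is needed: if $\int_0^1z\,dt$ is maximized subject to $z(t)^2\le t^2$, the only candidate is $1/(2t)$. Zalmai [16] carried the theory to more general constraints. Arutyunov, Zhukovskiy and Marinković [4] proved a theorem of the alternative under a regularity condition, and Jović and Marinković [11] derived optimality criteria from such a theorem. Moreira, do Monte and de Oliveira [12] proposed a qualification based on asymptotic multipliers. For one smooth mixed constraint, Becerril and Cortez [5] related degeneracy to the integrability of the reciprocal control gradient along the solution.

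Suppose, as in [14, Theorem 6], that $f(0)=0$ and $g\ge0$. Let every component of $c(t)$ be at least $\gamma(t)>0$, so that Karlin's qualification holds. Robinson's error bound [13] leads to a multiplier in $L^p$ when $1/\gamma\in L^p$. This would be the last word if $f$ could depend on $t$, as the constraint $\gamma(t)z(t)\le\gamma(t)$ shows. We know of no weaker published condition on $\gamma$ alone.

Our aim is to find how far that condition can be weakened when $f$ is fixed. For $m\ge n$ we obtain an exact criterion (Theorem 10). It shows that the fastest growth of $\int_{\gamma>\epsilon}\gamma^{-p}dt$ compatible with $L^p$ multipliers in all such programs is
$$\log(1/\epsilon)\ \ (n=1),\qquad \log\log(1/\epsilon)\ \ (n=2),\qquad \log^*(1/\epsilon)\ \ (n=3).$$
Here $\log^*$ is the iterated logarithm. Each further activity moves the rate one step along the inverse Ackermann hierarchy. The criterion is also exact for $m=1$ and for $p\ge(n-m+2)/2$. Otherwise we determine the critical exponent but do not settle every endpoint case. Along the way we improve Robinson's bound in finite dimensions, with the best possible exponent (Theorem 4).

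The closest earlier construction is that of Bolte, Daniilidis, Ley and Mazet [6], who found nested plane convex sets with nonsummable Hausdorff distances. Lemma 7 is a quantitative version in every dimension. The use of parallel bodies goes back to Dudley [7], and the iteration in Lemma 5 to Filippov [10]. Lemma 1 collects essentially known facts about Schreier families [1, 2], repeated averages [3], and Dickson's lemma [9]. We include their short proofs.

## 2. SUFFICIENT CONDITIONS ON THE SUPPLY

Fix $1\le p<\infty$. A *floor* is a measurable function $\gamma$ with $0<\gamma\le1$ a.e. on $[0,T]$. We assume that

- A1. The components of $f:R^n\to R^m$ are convex, and $f(0)=0$.
- A2. The functions $\phi$ and $g_i$ are Borel, bounded on bounded sets, and concave in $z\in R^n$. Moreover $g\ge0$ for $z\ge0$.
- A3. The function $c$ is bounded and measurable, and $c(t)\ge\gamma(t)\mathbf 1$ a.e.

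*Note.* We write $\mathbf 1=(1,\dots,1)$ and $\mathbb N=\{1,2,\dots\}$. The norm $|\cdot|$ is Euclidean. The letter $C$ denotes positive constants that may depend on the data but not on running indices or scales, and $\asymp$ means equality up to such constants.

Let $H(z)(t)=f(z(t))-c(t)-\int_0^tg(s,t,z(s))\,ds$. A *multiplier* for a solution $\bar z$ of MP is an integrable $\bar u\ge0$ such that
$$l(z)-\int_0^T\bar u\cdot H(z)\,dt\le l(\bar z)\quad\text{for all bounded measurable }z\ge0.\tag{1}$$
Taking $z=\bar z$ gives $\bar u\cdot H(\bar z)=0$ a.e., so (1) is the Kuhn–Tucker saddle-point condition. We call $\gamma$ *adequate* for $(m,n,p)$ if every solution of every MP satisfying A1–A3 has a multiplier in $L^p$.

Put
$$E_k=\{t:2^{-k}<\gamma(t)\le2^{1-k}\},\qquad w_k=\int_{E_k}\gamma^{-p}\,dt\qquad(k\in\mathbb N),$$
$$d=\min(m,n)-1,\qquad r=\frac{n-d+1}{2},\qquad q=\begin{cases}r/(r-p)&\text{if }p<r,\\ \infty&\text{if }p\ge r.\end{cases}$$
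In particular, $r=1$ and $q=\infty$ when $m\ge n$.

**SCHREIER FAMILIES.** The family $\mathcal S_0$ consists of the subsets of $\mathbb N$ with at most one element. The family $\mathcal S_{d+1}$ consists of $\emptyset$ and the sets $F$ that are unions of at most $\min F$ members of $\mathcal S_d$. These families increase with $d$ and are closed under taking subsets. Sets are *successive*, written $F_1<F_2<\cdots$, if each lies wholly to the left of the next. For a sequence $y\ge0$ let
$$y(F)=\sum_{k\in F}y_k,\qquad \|y\|_{d,q}=\sup\big\|(y(F_j))_j\big\|_{\ell^q},\qquad\|y\|_d=\|y\|_{d,\infty},$$
where the supremum is over all sequences of successive members of $\mathcal S_d$. Thus $\|y\|_{0,q}$ is the $\ell^q$ norm.

The $0$-*blocks* of an infinite set $L\subset\mathbb N$ are its singletons. Its $(d+1)$-blocks are formed from left to right, the one beginning at $k$ being the union of $k$ consecutive $d$-blocks. Let $\xi^0$ be the indicator of $L$. Put $\xi^{d+1}=\xi^d/k$ on the $(d+1)$-block beginning at $k$, and $\xi^{d+1}=0$ off $L$. Every $d$-block $I$ belongs to $\mathcal S_d$ and has $\xi^d(I)=1$.

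**LEMMA 1.** *Let $d\ge0$ and $N,P,j\in\mathbb N$.*

(i) *A union of $N$ members of $\mathcal S_d$ is a union of at most $N$ successive members.*

(ii) *A subset of $[j,\infty)$ that is a union of $jP$ members of $\mathcal S_d$ is a union of at most $1+\log_2(1+P)$ members of $\mathcal S_{d+1}$.*

(iii) *Let $F\subset\mathbb N$ and $\kappa:F\to\mathbb Z^d$ satisfy $0\le\kappa_i(k)<Pk$. If no $k<k'$ in $F$ have $\kappa(k)\le\kappa(k')$, then $F$ is a union of $d!P^d$ members of $\mathcal S_d$.*

(iv) $\|\xi^d\|_d\le d+1$.

*Proof.* Parts (i), (iii) and (iv) are clear for $d=0$, and we use induction.

(i) Let $G$ be the union of nonempty $F_1,\dots,F_N\in\mathcal S_d$ with minima $a_1\le\dots\le a_N$. Put $a_{N+1}=\infty$ and $t_i=a_1+\dots+a_i$. Cut $G$ from the left into longest possible pieces $G_1<G_2<\cdots$ in $\mathcal S_{d-1}$. The set $G\cap[1,a_{i+1})$ lies in $F_1\cup\dots\cup F_i$. By induction it is a union of at most $t_i$ successive members of $\mathcal S_{d-1}$, so it lies in the first $t_i$ pieces. Hence the pieces $G_t$ with $t_{i-1}<t\le t_i$ lie in $[a_i,\infty)$, and their union belongs to $\mathcal S_d$. These $N$ unions exhaust $G$.

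(ii) Make the sets disjoint and nonempty, and order them by their minima. The $i$th minimum is at least $j+i-1$. For each $t\ge0$, unite the sets with $2^tj\le j+i-1<2^{t+1}j$.

(iii) Let $k_0=\min F$. Each $k\in F$ has some $i$ with $\kappa_i(k)\le\kappa_i(k_0)<Pk_0$. So $F$ splits into $dPk_0$ parts, on each of which one coordinate is constant. By induction $F$ is a union of $k_0\,d!P^d$ members of $\mathcal S_{d-1}$. Unite them $k_0$ at a time.

(iv) Let $F\in\mathcal S_d$ have minimum $k_0$. At most one $d$-block beginning before $k_0$ meets $F$. On the later blocks $\xi^d\le\xi^{d-1}/k_0$. Thus $\xi^d(F)\le1+\|\xi^{d-1}\|_{d-1}$. ∎

Now let $Q\subset R^n$ be compact and convex with $0\in Q$, and write $Q(b)=\{z\in Q:f(z)\le b\}$. For $\epsilon>0$, let $h(\epsilon)$ be the least nonnegative constant such that
$$\operatorname{dist}(z,Q(b))\le h(\epsilon)\max_i(f_i(z)-b_i)_+\qquad(z\in Q,\ b\ge\epsilon\mathbf 1).\tag{2}$$
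If the maximum equals $v$, then $\epsilon z/(\epsilon+v)\in Q(b)$. This gives Robinson's bound $h(\epsilon)\le\operatorname{diam}Q/\epsilon$. In other words, the numbers
$$D_k=2^{-k}h(2^{-k})$$
are bounded. To improve on this we may rescale $z$, and until the end of the proof of Theorem 4 we assume $\operatorname{diam}Q\le1$.

Let $B$ be the closed unit ball and $\Phi(K)=\operatorname{vol}(K+B)$. Call a set *$(\nu,\rho)$-flat* if it lies within distance $\rho$ of a $\nu$-dimensional linear subspace.

**LEMMA 2.** *Let $K'\subset K\subset Q$ be nonempty compact convex sets, and let $1\le\nu\le n$. Suppose that $K$ is $(\nu,\delta/8)$-flat and that some $x\in K$ has distance at least $\delta>0$ from $K'$. Then*
$$\Phi(K)-\Phi(K')\ge\varepsilon_0\,\delta^{(\nu+1)/2},$$
*where $\varepsilon_0>0$ depends only on $n$.*

*Proof.* Let $V$ be the subspace. Projecting on $V$ and separating, we find a unit vector $\theta\in V$ with $\theta\cdot(x-z)\ge3\delta/4$ for all $z\in K'$. Fix $v\in V^\perp$ with $|v|\le1/2$. For $z\in K$, the section of $z+B$ by $v+V$ is a ball of radius $(1-|v-z^\perp|^2)^{1/2}$, where $z^\perp$ is the component of $z$ in $V^\perp$. Since $|z^\perp|\le\delta/8\le1/8$, these radii lie in $[3/4,1]$ and differ by at most $\delta/4$.

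Hence the section of $x+B$ has an open cap of height $\delta/2$, in the direction $\theta$, that misses $K'+B$. Up to its boundary, this cap contains a cone of height $\delta/2$ and base radius $\sqrt{\delta/2}$. Integrate over $v$; no integration is needed if $\nu=n$. ∎

**CERTIFICATES.** Consider a system $f=(f_0,\dots,f_d)$ of $d+1$ constraints. Fix an integer $a\ge0$ with $f\le2^a\mathbf 1$ on $Q$. Put $K_j=Q(2^{-j}\mathbf 1)$ and $\Phi_j=\Phi(K_j)$, so that $\Phi_j$ is nonincreasing in $j$.

A *certificate of level $k$* consists of $b\in[2^{-k},2^a]^{d+1}$, a point $x\in Q(b)$, a vector $u\ge0$ with $u_0>0$, and vectors $v_0,\dots,v_d\in R^n$ such that
$$\Big|\sum_iv_i\Big|\le1,\qquad u_i(b_i-f_i(z))\le v_i\cdot(x-z)\quad(z\in Q,\ 0\le i\le d).\tag{3}$$
Its *strength* is $\delta=2^{-k}u_0$. Its *depth* is the integer $\sigma\in[-a,k]$ with $2^{-\sigma-1}<\max_ib_i\le2^{-\sigma}$. Summing (3) gives
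$$u\cdot(b-f(z))\le|x-z|\qquad(z\in Q).\tag{4}$$
Taking $z=0$ shows that $\delta\le u\cdot b\le1$.

**LEMMA 3.** *Let $d\ge1$, $1\le\nu\le n$ and $\Lambda\in\mathbb N$, and let $K_\sigma$ be $(\nu,\delta/32)$-flat. Suppose that each $k$ in a set $G\subset\mathbb N$ satisfies $\Phi_\sigma-\Phi_k\le\lambda$ and has a certificate of level $k$, strength $\delta$ and depth $\sigma$ with $u\cdot b\le\Lambda\delta$. Then $G$ is a union of at most*
$$C\Lambda^{d+1}\big(1+\lambda\delta^{-(\nu+1)/2}\big)$$
*members of $\mathcal S_{d-1}$. In particular, with no flatness assumption, the levels having a certificate of given strength $\delta$ and given depth form a union of at most $C\delta^{-C}$ members of $\mathcal S_{d-1}$.*

*Proof.* Fix a certificate for each $k\in G$, and put $M=4\Lambda$. For $i\ge1$, round $b_i$ up to the nearest number $\hat b_i=2^{a-\kappa_i(k)/M}$ with $\kappa_i(k)$ an integer. Put $\hat b_0=b_0$. Then
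$$\hat b_i\le(1+1/M)b_i,\qquad0\le\kappa_i(k)<M(a+2)k,\qquad K_k\subset Q(\hat b)\subset K_\sigma.$$
Also $2^{-k}\le b_0\le\Lambda2^{-k}$, because $u_0b_0\le\Lambda\delta$.

Write $k\prec k'$ if $k'\ge k+M$ and $\kappa(k)\le\kappa(k')$. In that case the vector $\hat b'$ belonging to $k'$ satisfies $\hat b'\le\hat b$ and $\hat b_0'\le b_0/2$. By (4), each $z\in Q(\hat b')$ has
$$|x-z|\ge u_0b_0/2-u\cdot b/M\ge\delta/4.$$
By Lemma 2, $\Phi(Q(\hat b))$ drops by at least $\delta^{(\nu+1)/2}/C$ at each step of a chain. So chains have at most $1+C\lambda\delta^{-(\nu+1)/2}$ elements.

Sort the elements of $G$ by the length of the longest chain ending at them and by their residue modulo $M$. Within a resulting class, no $k<k'$ have $\kappa(k)\le\kappa(k')$.

If $b_0=\max_ib_i$, then $\sigma\le k<\sigma+1+\log_2\Lambda$. There are at most $M$ such $k$, and we cover them by singletons. For every other $k$, some $\kappa_i(k)$ is one of the $M$ integers in $[M(a+\sigma),M(a+\sigma+1))$. Fixing $i$ and this value splits each class into $dM$ parts. Lemma 1(iii), applied to the other $d-1$ coordinates, covers each part by $CM^{d-1}$ members of $\mathcal S_{d-1}$. Multiplying the counts proves the first assertion.

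For the second, take $\nu=n$, $\Lambda=\lceil1/\delta\rceil$ and $\lambda=\Phi(Q)$. ∎

We can now prove the main estimate.

**THEOREM 4.** *Let $f$ satisfy A1, and let $Q\ni0$ be compact and convex. There is a constant $C$ such that, for every sequence $y\ge0$,*
$$\sum_kD_k^{\,r}\,y_k\le C\|y\|_d.\tag{5}$$

*Proof. Step 1: obtaining certificates.* Let $D_k>0$. Choose $b\ge2^{-k}\mathbf 1$ and $z^*\in Q\setminus Q(b)$ for which (2), with $\epsilon=2^{-k}$, is an equality up to a factor $2$. Let $x$ be the point of $Q(b)$ nearest to $z^*$, and put $\theta=(z^*-x)/|z^*-x|$.

The point $x$ maximizes $\theta\cdot z$ on $Q(b)$, and $f(0)<b$. By the finite-dimensional Kuhn–Tucker theorem, $\theta$ is the sum of an outer normal to $Q$ at $x$ and of vectors $v_i\in u_i\,\partial f_i(x)$. Here $u\ge0$, and $u_i=0$ unless $f_i(x)=b_i$. By Carathéodory's theorem we may assume that at most $d+1$ of the $u_i$ are nonzero. The subgradient inequality gives $|z^*-x|\le u\cdot(f(z^*)-b)$, so $\max_iu_i\ge h(2^{-k})/(2n)$.

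Retain $d+1$ constraints, including all those with $u_i>0$. Number them $0,\dots,d$ with $u_0$ largest. Add the normal vector to $v_0$, and replace $b_i$ by $\min(b_i,2^a)$. This gives a certificate of level $k$. Scale down $u$ and the $v_i$ by a factor less than $2$ so that its strength $\delta_k$ is a power of $2$. Then $D_k\le4n\delta_k$.

Only finitely many ordered subsystems can occur. We therefore restrict attention to the levels using one of them, and discard the other constraints. Let $\sigma(k)$ be the depth at level $k$. It remains to bound $\sum\delta_k^ry_k$.

*Step 2: the case $d=0$.* Write $\sigma=\sigma(k)$. By (4), the point $x\in K_\sigma$ has distance at least $u_0b_0/2\ge2^{k-\sigma-2}\delta_k$ from $K_{\sigma+2}$. Lemma 2 with $\nu=n$ gives
$$\delta_k^r\le C2^{\sigma-k}(\Phi_\sigma-\Phi_{\sigma+2}).$$
The right side has a finite sum over all pairs $-a\le\sigma\le k$, and (5) follows.

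From now on let $d\ge1$ and $\nu=n-d$, so that $r=(\nu+1)/2$. Call $k$ *thin* if $K_{\sigma(k)}$ is $(\nu,\delta_k/32)$-flat, and *thick* otherwise.

*Step 3: thick levels.* We show that the thick levels with $\delta_k=\delta$ are covered by $C\log(2/\delta)$ members of $\mathcal S_d$. This suffices, since $\delta^r\log(2/\delta)$ is summable over $\delta=1,\frac12,\frac14,\dots$.

Let $j$ be the least positive integer for which $K_j$ is $(\nu,\delta/32)$-flat, with $j=\infty$ if there is none. All the levels in question have $\sigma(k)<j$. Those with $k\ge j$ have at most $a+j$ possible depths. Lemma 3 covers them by $Cj\delta^{-C}$ members of $\mathcal S_{d-1}$, and Lemma 1(ii) gives the required cover.

Suppose $k<j$. Then $K_k$ is not flat. It therefore contains points $z_1,\dots,z_{\nu+1}$, each at distance more than $\delta/32$ from the span of its predecessors. Let $V$ be their span.

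On $Q(b)\supset K_k$, the functions $v_i\cdot(x-z)$ are nonnegative by (3), and their sum is at most $1$. Comparing their values at $0$ and at $z_t$ gives $|v_i\cdot z_t|\le1$. By Gram–Schmidt orthogonalization, the projection of each $v_i$ on $V$ has norm at most $C\delta^{-n}$.

Since $\dim V^\perp=d-1$, a nontrivial combination $\sum_{i=1}^d\tau_iv_i$ lies in $V$. Normalize it so that $\max|\tau_i|=\tau_{i^*}=1$. It equals its projection on $V$, so its norm is at most $C\delta^{-n}$. Multiply $u_i,v_i$ by $1-\tau_i\ge0$ for $i\ge1$, and then divide all the $u_i,v_i$ by $1+C\delta^{-n}$. Now $u_{i^*}$ and $v_{i^*}$ vanish, so we may reset $b_{i^*}=2^a$.

The result is a certificate of level $k$, depth $-a$ and strength $\delta/(1+C\delta^{-n})$. Lemma 3 covers all these levels by $C\delta^{-C}$ members of $\mathcal S_{d-1}$. Lemma 1(ii), applied in $[1,\infty)$, completes this step.

*Step 4: thin levels.* Put $\lambda_k=\Phi_{\sigma(k)}-\Phi_{k+1}$. By (4), $x$ has distance at least $u\cdot b/2$ from $K_{k+1}$. Lemma 2 gives a constant $\varepsilon_1>0$ with
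$$\lambda_k\ge\varepsilon_1(u\cdot b)^r\ge\varepsilon_1\delta_k^r.$$
Say that $k$ is of class $i\ge0$ if $2^i\le\lambda_k/(\varepsilon_1\delta_k^r)<2^{i+1}$. Then $u\cdot b\le2^{i+1}\delta_k$. For real $\tau$, let $F_{i,\tau}$ be the set of thin levels of class $i$ with
$$\Phi_{k+1}<\tau<\Phi_{k+1}+\lambda_k/2.$$

Suppose this set is nonempty, with minimum $j$. Each of its members has $\Phi_{j+1}<\tau<\Phi_{\sigma(k)}$, and hence $\sigma(k)\le j$. Its members of a fixed depth $\sigma$ satisfy
$$\Phi_\sigma-\tau<\lambda_k<2(\Phi_\sigma-\tau).$$
For them $\delta_k^r$ is confined to an open interval whose endpoints have ratio $4$, so $\delta_k$ takes at most two values. For each value $\delta$, apply Lemma 3 with $\Lambda=2^{i+1}$ and $\lambda=2^{i+1}\varepsilon_1\delta^r$.

Altogether, $F_{i,\tau}$ is a union of at most $Cj2^{(d+2)i}$ members of $\mathcal S_{d-1}$. By Lemma 1(ii), $y(F_{i,\tau})\le C(i+1)\|y\|_d$. Therefore
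$$\sum_{\text{class }i}\delta_k^ry_k\le C2^{-i}\sum_{\text{class }i}\lambda_ky_k\le C2^{-i}\int_0^{\Phi(Q)}y(F_{i,\tau})\,d\tau\le C(i+1)2^{-i}\|y\|_d.$$
Summing over $i$ proves the theorem. ∎

The next lemma transfers this estimate to MP.

**LEMMA 5.** *Assume A1–A3. Let $\bar z$ solve MP, and take $Q=[0,1+\|\bar z\|_\infty]^n$. If $\sum_kD_k^pw_k<\infty$, then $\bar z$ has a multiplier in $L^p$.*

*Proof.* Put $\chi=2^kD_k$ on $E_k$. There $\chi\le2D_k/\gamma$, so $\chi\in L^p$. By A2, $\phi$ and $g$ are Lipschitz in $z\in Q$, uniformly in time.

Let $z_0=z$ be measurable with values in $Q$, and put $v=\max_iH_i(z)_+$. Define
$$b^j(t)=c(t)+\int_0^tg(s,t,z_j(s))\,ds\ge\gamma(t)\mathbf 1,$$
and let $z_{j+1}(t)$ be the point of $Q(b^j(t))$ nearest to $z_j(t)$. This is measurable, because by (2) the set $Q(b)$ depends continuously on $b>0$. Again by (2),
$$|z_1-z_0|\le\chi v,\qquad|z_{j+1}(t)-z_j(t)|\le C\chi(t)\int_0^t|z_j-z_{j-1}|\,ds.$$
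By induction,
$$\int_0^t|z_{j+1}-z_j|\,ds\le\frac{\|\chi v\|_1}{j!}\Big(C\int_0^t\chi\,ds\Big)^j.$$
So $z_j$ converges a.e. and in $L^1$ to a feasible function at $L^1$ distance at most $C\|\chi v\|_1$ from $z$. Hence $l(z)-C_1\int\chi v\,dt\le l(\bar z)$, with $C_1$ independent of $z$.

Let $U$ be the weak\* compact convex set of $\mu\in(L^\infty)^m$ with $\mu\ge0$ and $\sum\mu_i\le1$. Put
$$\Psi(z,\mu)=l(z)-C_1\int_0^T\chi\,\mu\cdot H(z)\,dt.$$
We have shown that $\min_U\Psi(z,\cdot)\le l(\bar z)$ for every $Q$-valued $z$. The function $\Psi$ is concave in $z$, and affine and weak\* continuous in $\mu$. For such functions $\min_\mu\sup_z\Psi=\sup_z\min_\mu\Psi$ by Fan's minimax theorem [8].

Thus some $\bar u=C_1\chi\mu\in L^p$ satisfies (1) for all $Q$-valued $z$, necessarily with equality at $\bar z$. For any bounded $z\ge0$, the function $\bar z+\tau(z-\bar z)$ is $Q$-valued when $\tau>0$ is small. Concavity then gives (1) for $z$. ∎

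**THEOREM 6 (Sufficiency).** *The floor $\gamma$ is adequate for $(m,n,p)$ in each of the following cases:*

(i) *$\|w\|_{d,q}<\infty$, and either $q=\infty$ or $d=0$;*

(ii) *$\|w\|_{d,q'}<\infty$ for some $1\le q'<q$;*

(iii) *$w_k\le\omega_j\xi_k^d$ on the $j$th $d$-block of $L=\mathbb N$, where $\omega\in\ell^q$.*

*Proof.* We check the hypothesis of Lemma 5. If $q=\infty$, each assumption implies $\|w\|_d<\infty$. Also $D_k^p\le CD_k^r$, so (5) applies with $y=w$.

Let $q<\infty$. In case (iii), Hölder's inequality gives
$$\sum_kD_k^pw_k\le\Big(\sum_kD_k^r\xi_k^d\Big)^{p/r}\|\omega\|_{\ell^q},$$
which is finite by (5) and Lemma 1(iv). Case (i) is case (iii) with $d=0$.

In case (ii), let $G_i=\{k:2^{-i}<D_k\le2^{1-i}\}$. The integers $i$ with $G_i\ne\emptyset$ are bounded below. Let $L$ be $G_i$, with all larger integers adjoined if $G_i$ is finite. If the first $N$ of the $d$-blocks of $L$ lie in $G_i$, then (5) with $y=\xi^d$ gives $N\le C2^{ir}$. Hence $G_i$ is covered by $C2^{ir}$ successive members of $\mathcal S_d$, and
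$$w(G_i)\le C2^{ir(1-1/q')}.$$
Since $r(1-1/q')<p$, the series $\sum_i2^{-ip}w(G_i)$ converges. ∎

## 3. NECESSARY CONDITIONS ON THE SUPPLY

We construct programs with one nonlinear constraint and $d$ simple upper bounds. For $\nu\ge1$ let
$$B_1=\{\zeta\in R^\nu:\zeta\ge0,\ |\zeta|\le1,\ |\zeta|\le2\zeta_1\}.$$

**LEMMA 7.** *Let $\delta_j>0$, and let $\sum_j\delta_j^{(\nu+1)/2}$ be sufficiently small in terms of $\nu$. Then there are points $x_j=R_j\theta_j\in B_1$, with $|\theta_j|=1$, such that*
$$R_j\ge\delta_j,\qquad R_{j+1}\ge R_j-\delta_j,\qquad\theta_j\cdot x_i\le R_j-\delta_j\quad(i>j).$$

*Proof.* Let $x_j=R_j\theta_j$ be a point of largest norm in $B_j$, and put
$$B_{j+1}=\{\zeta\in B_j:\theta_j\cdot\zeta\le R_j-\delta_j\}.$$
The part removed lies in a cap of height $\delta_j$ of a ball of radius $R_j\le1$. Its volume is thus at most $C\delta_j^{(\nu+1)/2}$. By the smallness assumption, less than half the volume of $B_1$ is ever removed. Inductively, $R_j\ge1/2\ge\delta_j$ and $0\in B_{j+1}$. By convexity $(R_j-\delta_j)\theta_j\in B_{j+1}$, which gives the second inequality. The third holds because $x_i\in B_{j+1}$. ∎

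**THEOREM 8.** *Let $\nu\ge1$ and $d\ge0$. Let $F_1<F_2<\cdots$ be nonempty members of $\mathcal S_d$, and let $(\delta_j)\in\ell^{(\nu+1)/2}$ be positive. Write $z=(\zeta,\eta)\in R^\nu\times R^d$. There are a system $f=(f_0,\dots,f_d)$ satisfying A1, unit vectors $\theta_j\in B_1$, and points $x_j\in B_1$ with the following properties.*

*The sets $\{z\ge0:f(z)\le b\}$ are compact. For each $k\in F_j$ there is $b^k\in[2^{1-k},1]^{d+1}$ such that*

(i) *$\theta_j\cdot(x_j-\zeta)\ge\delta_j/C$ whenever $f(\zeta,\eta)\le b^k$;*

(ii) *the point $z^k=(x_j,b_1^k,\dots,b_d^k)$ has $f_0(z^k)\le C2^{-k}$ and $f_i(z^k)=b_i^k$ for $i\ge1$.*

*Proof.* Replace $\delta_j$ by $\max_{i\le j}2^{i-j}\delta_i$ and multiply by a small constant. We may then assume that $\delta_{j+1}\ge\delta_j/2$ and that Lemma 7 applies. Put
$$\psi_j(\zeta)=1+(\theta_j\cdot\zeta-R_j)/\delta_j.$$
Then $\psi_j(0)\le0$ and $\psi_j(x_j)=1$, while
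$$\psi_{j'}(x_j)\le0\quad(j'<j),\qquad\psi_{j'}(x_j)\le\frac{\delta_j+\dots+\delta_{j'}}{\delta_{j'}}\le2^{j'-j+1}\quad(j'\ge j).\tag{6}$$

Every $F\in\mathcal S_d$ has labels $\kappa(k)\in\{0,\dots,k-1\}^d$ that decrease strictly in lexicographic order as $k\in F$ increases. This is vacuous for $d=0$. For $d\ge1$, Lemma 1(i) splits $F$ into $G_1<\dots<G_N$ in $\mathcal S_{d-1}$ with $N\le\min F$. Give $G_t$ the first coordinate $N-t$, and choose the other coordinates by induction.

Label each $F_j$ in this way. For $k\in F_j$ put $b_0^k=2^{1-k}$, $b_i^k=2^{-\kappa_i(k)}$ for $1\le i\le d$, and
$$L_k(z)=2^{d+2-k}\Big[\psi_j(\zeta)-\sum_{i=1}^d2^{-i}\frac{\eta_i}{b_i^k}\Big].$$
We have $L_k(0)\le0$. The gradients of these affine functions are uniformly bounded, since $k\ge j$, $\delta_j\ge2^{1-j}\delta_1$ and $b_i^k\ge2^{1-k}$. Choose $\Gamma\ge1$ with $L_k(z)\le\Gamma|\zeta|/2$ for all $k$ and all $z\ge0$. Define
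$$f_0(z)=\max\Big\{0,\ \Gamma(|\zeta|-1),\ \sup_kL_k(z)\Big\},\qquad f_i(z)=\eta_i\quad(1\le i\le d).$$
Assumption A1 and the compactness assertion follow.

If $f(z)\le b^k$, then $L_k(z)\le2^{1-k}$ and $\eta_i\le b_i^k$. Hence
$$\psi_j(\zeta)\le2^{-d-1}+(1-2^{-d})=1-2^{-d-1},$$
which proves (i).

For (ii), we bound $L_{k'}(z^k)$ for each $k'\in F_{j'}$. If $j'<j$, it is nonpositive by (6).

If $j'=j$ and $k'<k$, let $i$ be the first coordinate in which the labels differ. Then $b_i^k\ge2b_i^{k'}$. The sum in $L_{k'}(z^k)$ is therefore at least $\sum_{1\le t<i}2^{-t}+2\cdot2^{-i}=1$, and again $L_{k'}(z^k)\le0$.

Finally, if $k'\ge k$, then $k'-k\ge j'-j\ge0$, and (6) gives $L_{k'}(z^k)\le2^{d+3-k}$. This proves (ii). ∎

*Remark.* Take $\nu=n-d$ and $Q=[0,1]^n$. Properties (i) and (ii) give $D_k\ge\delta_j/C$ on $F_j$. Choosing the $d$-blocks of $\mathbb N$ for the $F_j$ and testing with $y=\xi^d$ shows that the exponent $r$ in (5) cannot be lowered. For $d\ge1$, testing with $y=\xi^{d-1}$ shows that $\|y\|_d$ cannot be replaced by $\|y\|_{d-1}$.

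**THEOREM 9 (Necessity).** *If $\|w\|_{d,q}=\infty$, then some MP satisfying A1–A3, with $g=0$ and $\phi$ linear in $z$, has a solution but no multiplier in $L^p$.*

*If in addition $q=\infty$, or $\gamma$ is bounded away from zero near $T$, there is a counterexample with the time-independent objective $\phi(z)=z_1$ and with $g$ linear in $z$.*

*Proof.* Every $w_k$ is finite, so every tail of $w$ has infinite norm. Concatenating finite sequences of sets, we obtain nonempty $F_1<F_2<\cdots$ in $\mathcal S_d$ with $(w(F_j))\notin\ell^q$. We choose $\nu$ and a positive $(\delta_j)\in\ell^{(\nu+1)/2}$ with
$$\sum_j\delta_j^p\,w(F_j)=\infty.\tag{7}$$
If $q<\infty$, take $\nu=n-d$ and use the converse of Hölder's inequality for the conjugate exponents $r/p$ and $q$. If $q=\infty$, pass to a subsequence with $w(F_j)\ge2^{jp}$, and take $\nu=1$ and $\delta_j=2^{-j}$.

Use the system of Theorem 8. Any surplus activities do not appear in the data, and any surplus constraints read $0\le1$. Let $\pi_j$ be $\theta_j$ divided by its first coordinate, which lies in $[1/2,1]$. On $E_k$, for $k\in F_j$, put $c(t)=b^k$ and $\pi(t)=\pi_j$. Elsewhere put $c(t)=\mathbf 1$ and $\pi(t)=\pi_1$. Let $\phi(t,z)=\pi(t)\cdot\zeta$ and $g=0$.

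Assumptions A1–A3 hold. There are only countably many pointwise problems, and their feasible sets in $(\zeta,\eta)$ are compact and uniformly bounded. So MP has a solution $\bar z$.

Let $\bar u$ be a multiplier. In (1), replace $\bar z$ by $z^k$ on an arbitrary measurable subset of $E_k$, where $k\in F_j$. Since $\bar u\cdot H(\bar z)=0$ a.e., we obtain, a.e. on $E_k$,
$$\delta_j/C\le\pi_j\cdot(x_j-\bar\zeta(t))\le\bar u(t)\cdot(f(z^k)-b^k)\le C2^{-k}\bar u_0(t).$$
Thus $\bar u_0\ge\delta_j/(C\gamma)$ there. By (7), $\bar u\notin L^p$.

If $q=\infty$, this example already has $\phi=\zeta_1$. Suppose instead that $\gamma$ is bounded away from zero on $(T_0,T]$, where $0<T_0<T$. Restriction to $[0,T_0]$ changes only finitely many $w_k$, so we may build the above example on $[0,T_0]$.

Extend it by $c=\Gamma\mathbf 1$ on $(T_0,T]$. Replace the objective by $\phi=\zeta_1$, and put
$$g_0(s,t,z)=\Gamma\,\frac{\pi(s)\cdot\zeta-\zeta_1}{T-T_0}\qquad(s\le T_0<t).$$
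All other values and components of $g$ are zero. Then $g\ge0$ for $z\ge0$.

For $\beta\ge\Gamma$ and $z\ge0$, the inequality $f_0(z)\le\beta$ is equivalent to $|\zeta|\le1+\beta/\Gamma$. Given any bounded $z\ge0$ on $[0,T_0]$, its best continuation satisfying the constraints on $(T_0,T]$ therefore has total objective value
$$\int_0^{T_0}\pi\cdot\zeta\,dt+2(T-T_0).$$
So the new program has a solution. Applying (1) to these continuations shows that any multiplier for it restricts to a multiplier for the old program. Hence none lies in $L^p$. ∎

To state the conclusions, let $A_0(k)=k+1$, and let $A_{d+1}(k)$ be the result of applying $A_d$ to $k$ a total of $k$ times. This is the Ackermann hierarchy, with $A_1(k)=2k$ and $A_2(k)=k2^k$. The $d$-block of $\mathbb N$ beginning at $k$ is $[k,A_d(k))$. Let $\alpha_d(N)$ be the number of $d$-blocks meeting $[1,N]$. For large $N$,
$$\alpha_0(N)=N,\qquad\alpha_1(N)\asymp\log N,\qquad\alpha_2(N)\asymp\log^*N.$$
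From now on $\xi^d$ refers to $L=\mathbb N$.

**THEOREM 10.** *Let $1\le p<\infty$.*

(i) *If $m=1$ or $p\ge r$, and in particular if $m\ge n$, a floor is adequate if and only if $\|w\|_{d,q}<\infty$.*

(ii) *For all $m,n$, a floor with $w_k\asymp\omega_j\xi_k^d$ on the $j$th $d$-block is adequate if and only if $\omega\in\ell^q$.*

(iii) *If $m\ge n$, every adequate floor satisfies*
$$\int_{\gamma>2^{-N}}\gamma^{-p}\,dt=O(\alpha_{n-1}(N)).$$
*Some adequate floor attains this order and is not adequate for $(n+1,n+1,p)$.*

(iv) *Some floor with $1/\gamma\notin L^p$ is adequate for all $m$ and $n$.*

*Proof.* Parts (i) and (ii) follow from Theorems 6 and 9. In (iii), the integral is $w([1,N])\le\alpha_{n-1}(N)\|w\|_{n-1}$.

Every bounded nonzero sequence $y\ge0$ is proportional to the sequence $w$ of some floor: take $\gamma=2^{1-k}$ on a set of measure proportional to $2^{-kp}y_k$. For $y=\xi^{n-1}$ this floor attains the stated order, and it is adequate by (i) and Lemma 1(iv). The $n$-block beginning at $k$ has $\xi^{n-1}$-mass $k$, so $\|y\|_n=\infty$. This proves (iii).

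For (iv), let $y^{(i)}$ be $\xi^i$ restricted to the first $(i+1)2^i$ of the $i$-blocks and divided by $(i+1)2^i$. It has sum $1$, and $\|y^{(i)}\|_i\le2^{-i}$. Then $y=\sum_{i\ge0}y^{(i)}$ is not summable, while $\|y\|_d\le d+2$ for every $d$. Apply (i), adding constraints $0\le1$ if necessary to make $m\ge n$. ∎

**EXAMPLE.** Let $T=p=1$ and $\gamma(t)=t(1+\log(1/t))^\beta$ with $0\le\beta\le1$. Then $1/\gamma\notin L^1$. The floor is adequate exactly when at least one of the following holds:
$$n=1;\qquad m=1\ \text{ and }\ \beta>\frac{n-1}{n+1};\qquad n=2\ \text{ and }\ \beta=1.$$

Indeed, $w_k\asymp k^{-\beta}$, which settles $d=0$. If $d\ge1$, the sets $[2^j,2^{j+1})$ force $\beta=1$ and $q=\infty$. For $\beta=1$ we have $\sup_{F\in\mathcal S_1}w(F)<\infty$, while the sets $[k,k2^k)\in\mathcal S_2$ have unbounded mass. By Theorem 9, the same classification holds when $\phi$ is independent of $t$, as in [14].

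*Remark.* One endpoint remains open. When $1<m<n$ and $p<r$, we have not decided whether $\|w\|_{d,q}<\infty$ is sufficient for every floor. It is sufficient for the floors in Theorem 10(ii), and any smaller exponent is sufficient for all floors.

## REFERENCES

1. D. E. ALSPACH AND S. A. ARGYROS, Complexity of weakly null sequences, *Dissertationes Math.* **321** (1992).
2. S. A. ARGYROS, I. DELIYANNI, D. N. KUTZAROVA, AND A. MANOUSSAKIS, Modified mixed Tsirelson spaces, *J. Funct. Anal.* **159** (1998), 43–109.
3. S. A. ARGYROS, S. MERCOURAKIS, AND A. TSARPALIAS, Convex unconditionality and summability of weakly null sequences, *Israel J. Math.* **107** (1998), 157–193.
4. A. V. ARUTYUNOV, S. E. ZHUKOVSKIY, AND B. MARINKOVIĆ, Theorems of the alternative for systems of convex inequalities, *Set-Valued Var. Anal.* **27** (2019), 51–70.
5. J. A. BECERRIL AND K. L. CORTEZ, Nondegeneracy conditions for control problems with nonregular mixed constraints, arXiv:2608.13834 (2026).
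6. J. BOLTE, A. DANIILIDIS, O. LEY, AND L. MAZET, Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, *Trans. Amer. Math. Soc.* **362** (2010), 3319–3363.
7. R. M. DUDLEY, Metric entropy of some classes of sets with differentiable boundaries, *J. Approx. Theory* **10** (1974), 227–236.
8. K. FAN, Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.* **39** (1953), 42–47.
9. D. FIGUEIRA, S. FIGUEIRA, S. SCHMITZ, AND P. SCHNOEBELEN, Ackermannian and primitive-recursive bounds with Dickson's lemma, arXiv:1007.2989 (2010).
10. A. F. FILIPPOV, Classical solutions of differential equations with multi-valued right-hand side, *SIAM J. Control* **5** (1967), 609–621.
11. A. JOVIĆ AND B. MARINKOVIĆ, New optimality criteria for convex continuous-time problems of vector optimization, *Optimization* **71** (2022), 4555–4570.
12. R. B. MOREIRA, M. R. C. DO MONTE, AND V. A. DE OLIVEIRA, A new constraint qualification for continuous-time nonlinear programming based on asymptotic KKT conditions, arXiv:2605.29898 (2026).
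13. S. M. ROBINSON, An application of error bounds for convex programming in a linear space, *SIAM J. Control* **13** (1975), 271–273.
14. C. SINGH AND W. H. FARR, Saddle-point optimality criteria of continuous time programming without differentiability, *J. Math. Anal. Appl.* **59** (1977), 442–453.
15. W. F. TYNDALL, A duality theorem for a class of continuous linear programming problems, *SIAM J. Appl. Math.* **13** (1965), 644–666.
16. G. J. ZALMAI, Optimality conditions and Lagrangian duality in continuous-time nonlinear programming, *J. Math. Anal. Appl.* **109** (1985), 426–452.
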